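# A LOWER BOUND FOR NEWTON-TYPE METHODS IN MATRIX GAMES WITH AN APPLICATION TO THE CHOICE OF BARRIER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**A deterministic method that sees an $n\times n$ payoff matrix with entries in $[-1,1]$ only by solving linear systems, one right-hand side at a time, needs in the worst case at least of the order of $\min\{n,\sqrt n\log(1/\varepsilon)\}/\log n$ steps to reach a duality gap $\varepsilon\le n^{-3/4}$. For $e^{-\sqrt n}\le\varepsilon\le n^{-3/4}$, Newton's method with the logarithmic barrier is therefore optimal among these methods up to a factor of order $\log n$.**

**I. Introduction.** How many steps of an analytical method does it take to solve a constrained zero-sum game? Hartung [7] proposed to add a multiple $rg$ of a barrier function to the payoff, to treat the resulting game by Newton's method or a gradient method, and to let $r$ tend to zero. He admits a very wide class of barriers, which may even couple the two players. For an $n\times n$ matrix game and Frisch's logarithmic barrier [6], an analysis going back to Renegar [14] gives accuracy $\varepsilon$ in $O(\sqrt n\log(n/\varepsilon))$ Newton steps. One may hope that another barrier, longer steps, or better use of earlier steps would lower the exponent $1/2$.

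We show that they do not. We admit every deterministic method that sees the payoff matrix only through solutions of nonsingular linear systems and through products with vectors. For $m\times n$ matrices with entries in $[-1,1]$ and $m\ge n$, we first prove a lower bound of order $\min\{\varepsilon^{-2/3},\sqrt m,n\}$. We then show that the construction can be restarted. This determines the necessary number of steps within a factor of order $\log m$ for all $\varepsilon\le m^{-3/4}$.

The earlier lower bounds for interior methods in linear programming that are known to us restrict the iterates. Todd and Ye [17] obtain the order $n^{1/3}$ for a class of long-step primal-dual methods. Deza, Nematollahi and Terlaky [5] reach $\sqrt n$, up to logarithms, for methods that follow the logarithmic central path. Nesterov and Todd [13] treat short steps. Allamigeon, Gaubert and Vandame [1] exclude strong polynomiality for every self-concordant barrier, again for methods that stay near the path. We assume no path, neighborhood or self-concordance.

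For methods that only multiply the matrix by vectors, the order $\varepsilon^{-2/3}$ is known in high dimension, up to logarithms, from the lower bound of Kornowski and Shamir [9] and the algorithm of Karmarkar, O'Carroll and Sidford [8]. As in [9] and in Nemirovsky [12], we build the matrix as a chain while the method runs. The new difficulty is that a linear system, unlike a product, passes through the whole chain at once. We control its solution by the choice of the last link.

**II. A lower bound of square root order.** Inequalities and absolute values of vectors and matrices are taken entrywise. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the unit vectors and $\mathbf 1$ for the vector of ones. Let $\mathcal M$ be the set of real $m\times n$ matrices with entries in $[-1,1]$. In the game $M\in\mathcal M$, the payoff $x^TMy$ is maximized over the probability simplex $\Delta_m$ and minimized over $\Delta_n$. The *gap* of a pair of strategies is
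$$\max_i\,(My)_i-\min_j\,(M^Tx)_j .$$

DEFINITION 1. In a *step* one chooses square matrices $A,B$ and a vector $b$, and is told the solution $(x,y)\in\mathbf R^m\times\mathbf R^n$ of
$$A\binom{My}{M^Tx}+B\binom xy=b, \tag{1}$$
together with $My$ and $M^Tx$.

A *Newton-type method* is a deterministic rule that chooses each step, and finally a pair of strategies, as an arbitrary function of the earlier answers. For every $M\in\mathcal M$, the systems that it poses must be nonsingular. We let $N(m,n,\varepsilon)$ be the least number of steps with which such a method guarantees a gap at most $\varepsilon$ for all $M\in\mathcal M$.

The choice $A=0$, $B=I$ gives products with prescribed vectors. After a method has stopped, we let it go on posing this step with its output as $b$.

Fix a method. Put $n'=\lfloor n/2\rfloor$ and $E=\{(z,-z,0):z\in\mathbf R^{n'}\}\subset\mathbf R^n$, where the last zero is absent for even $n$.

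DEFINITION 2. Run the method for $T$ steps on $M\in\mathcal M$. Let $U$ and $V$ be the spans of the $x$-parts and of the $y$-parts of the solutions. A triple $(M,Y,\rho)$ is a *position after $T$ steps* if

(i) $Y\subset E$ is a subspace of dimension at most $T$ containing the rows of $M$;

(ii) $\rho\in\mathbf R^m$ is orthogonal to $U$.

REMARK. Suppose that $a\perp U$, $v\perp V$ and $M+av^T\in\mathcal M$. Then the first $T$ steps and answers are the same for $M+av^T$ as for $M$. This follows by induction, since each old solution still solves its system and gives the same products.

Suppose next that $M\xi+\rho\ge\mathbf 1$ and $x\in U\cap\Delta_m$. Then $\langle M^Tx,\xi\rangle\ge1$, and since $M^Tx\in E$,
$$\min_j\,(M^Tx)_j=-\|M^Tx\|_\infty\le-1/\|\xi\|_1 . \tag{2}$$

The first lemma is a continuous version of the reweighting theorem of Cohen, Lee, Musco, Musco, Peng and Sidford [3].

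LEMMA 1. *Let $0<\ell<1$ and $\delta>0$. To every family $\gamma_1,\dots,\gamma_s\in\mathbf R^K$ one can assign, continuously, numbers $d_i\in(0,1]$ with $\sum_i(1-d_i)\le K/\ell$ and with the following property. For $J=\{j:d_j\ge1/2\}$ there are numbers $\tau_{ij}$ $(i\le s,\ j\in J)$ such that*
$$|\tau_{ij}|\le\ell,\qquad\sum_i\tau_{ij}^2\le\ell,\qquad\sum_{j\in J}\tau_{ij}^2\le2\ell,\qquad\Big\|\gamma_j-\sum_i\tau_{ij}\gamma_i\Big\|^2\le\delta .$$

*Proof.* For $u\in\mathbf R^s$ let $G(u)=\delta I+\sum_ie^{-u_i}\gamma_i\gamma_i^T$. By the Cauchy–Binet formula, $\det G(u)$ is $\delta^K$ plus a nonnegative combination of exponentials of linear forms. Hence
$$\log\det G(u)+\ell\sum_i(u_i+e^{-u_i})$$
is strictly convex and tends to infinity with $\|u\|$, uniformly in the family. Its unique minimizer therefore depends continuously on the family.

At the minimizer put $d_i=e^{-u_i}$ and $G=G(u)$. Stationarity gives
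$$d_i\,\gamma_i^TG^{-1}\gamma_i=\ell(1-d_i).$$
Thus $d_i\le1$, and summation gives $\ell\sum_i(1-d_i)\le K$. Moreover $\gamma_j^TG^{-1}\gamma_j\le\ell$ for $j\in J$.

Put $\tau_{ij}=d_i\gamma_i^TG^{-1}\gamma_j$. The first estimate follows from the Cauchy–Schwarz inequality. The next two follow from $\sum_id_i^2\gamma_i\gamma_i^T\preceq G$ and $\sum_{j\in J}\gamma_j\gamma_j^T\preceq2G$. The vector in the last estimate is $\delta G^{-1}\gamma_j$, whose squared norm is at most $\delta\gamma_j^TG^{-1}\gamma_j\le\delta$. ∎

Let $K$ vectors in $\mathbf R^s$ and an index set $I$ be given. Apply Lemma 1 to the rows, with indices in $I$, of the matrix having these vectors as columns. Letting $\delta\to0$ along a subsequence, we obtain:

(S) *For all but at most $2K/\ell$ indices $j\in I$ there is a vector $\tau$ supported in $I$, with $\|\tau\|_\infty\le\ell$ and $\|\tau\|^2\le\ell$, such that $e_j-\tau$ is orthogonal to the given vectors.*

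We call $e_j-\tau$ a *spike*, with *peak* $j$ and *tail* $\tau$. The next lemma uses two spikes for each step of the method. In its first application $P$ and $R$ will be coordinate embeddings.

LEMMA 2. *Let $(M_0,Y_0,\rho_0)$ be a position after $T$ steps. Let $k,s$ be positive integers with $200k\le\sqrt s$ and $4(T+k)\le n'$, and put $W=[-1,5\sqrt s]^s$. Let $p_0\in\mathbf R^m$, let $P,R$ be $m\times s$ matrices, and let $\Lambda>0$. Assume that the columns of $R$ are orthogonal to $U$, that*
$$M_0^Tp_0=0,\qquad M_0^TP=0,\qquad P^TR=I,\qquad Q:=\langle p_0,\rho_0\rangle\in(0,5s],$$
*and that*
$$\max_{i,j}|(M_0)_{ij}|+\Lambda^{-1}\big\|\,|\rho_0|+8\sqrt s\,|R|\mathbf 1\big\|_\infty\le1 . \tag{3}$$
*Then there is a position $(M_k,Y_k,a_{k+1})$ after $T+k$ steps, with*
$$M_k=M_0+\Lambda^{-1}\sum_{t=1}^ka_tv_t^T,\qquad Y_k=Y_0+\operatorname{span}\{v_1,\dots,v_k\},$$
*such that:*

(a) *the $v_t$ are orthogonal to one another and to $Y_0$, with $\|v_t\|_\infty\le1$ and $\|v_t\|^2\ge n'$;*

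(b) $|a_1-\rho_0|+|a_2|+\dots+|a_{k+1}|\le8\sqrt s\,|R|\mathbf 1$;

(c) $a_1+\dots+a_{k+1}\in\rho_0+RW$;

(d) *there are $p_1,\dots,p_k\in p_0+PW$ such that, for $0\le h\le k$ and $1\le t\le k+1$, the product $\langle p_h,a_t\rangle$ equals $Q$ if $t=h+1$ and is zero otherwise.*

*Proof.* Put $\ell=1/(8\sqrt s)$ and $\omega=2\sqrt s$. For $t=1,\dots,k$ we shall choose a vector $v_t$, a number $\alpha_t\in[-1,1]$, and spikes $f_t,g_t\in\mathbf R^s$ with tails $\sigma_t,\tau_t$. All spikes will be mutually orthogonal and have different peaks. We set
$$a_t=\rho_{t-1}-\omega R(f_t+\alpha_tg_t),\qquad\rho_t=\omega R(f_t+g_t),\qquad M_t=M_{t-1}+\Lambda^{-1}a_tv_t^T, \tag{4}$$
and $Y_t=Y_{t-1}+\mathbf Rv_t$. At the end we put $a_{k+1}=\rho_k$.

Since $\sum_t(|f_t|+|g_t|)\le(1+2k\ell)\mathbf 1\le2\cdot\mathbf 1$, any such choice gives (b), also at every intermediate stage. By (3), all matrices $M_t$ and $M_{t-1}+\Lambda^{-1}\rho_{t-1}v_t^T$ then belong to $\mathcal M$.

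The numbers
$$\kappa_t=\frac Q{\omega\|f_t\|^2},\qquad\kappa_t'=\omega(1-\alpha_t)$$
lie in $[0,4\sqrt s]$, because $\|f_t\|\ge1-\ell$. Put $u_t=\sum_{h\le t}\kappa_h\sigma_h$ and $u_t'=\sum_{h\le t}\kappa_h'\tau_h$. We arrange by induction that $(M_t,Y_t,\rho_t)$ is a position after $T+t$ steps and that
$$\|u_t\|_\infty,\ \|u_t'\|_\infty\le1,\qquad\|u_t\|^2,\ \|u_t'\|^2\le6t\sqrt s . \tag{5}$$
Assume this for $t-1$, and let $U,V$ now refer to the first $T+t-1$ steps.

(i) Let $v_t=(z,-z,0)$, where $z$ is a vertex of the polytope given by $|z|\le\mathbf 1$ and $v_t\perp V+Y_{t-1}$. There are at most $2(T+k)\le n'/2$ equations, so at least $n'/2$ entries of $z$ are $\pm1$. This gives (a).

(ii) By the Remark, $M'=M_{t-1}+\Lambda^{-1}\rho_{t-1}v_t^T$ produces the same steps and answers so far. Let $(A,B,b)$ be the next step, and let $H$ be the nonsingular matrix of (1) for $M'$. For any $w\in\mathbf R^m$, a solution of this step for $M'+wv_t^T$ satisfies
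$$H\binom xy=b-\langle w,x\rangle\,A\binom0{v_t}-\langle v_t,y\rangle\,A\binom w0 .$$
Hence there are vectors $x',x''$ and an $m\times m$ matrix $G$, *independent of $w$*, with
$$x\in\operatorname{span}\{x',x'',Gw\}. \tag{6}$$

(iii) Let $I$ be the set of indices at which both $|u_{t-1}|$ and $|u_{t-1}'|$ are at most $1/2$. By (5), it omits at most $48k\sqrt s$ indices. Using (S), choose successively two spikes $f,g$ supported in $I$, with new peaks. We require each to be orthogonal to:

- all spikes chosen before it;
- the vectors $R^Tx$, where $x$ runs through the $x$-parts of steps $T+1,\dots,T+t-1$;
- the six vectors $R^Tp_0,\ P^T\rho_0,\ R^Tx',\ R^Tx'',\ u_{t-1},\ u_{t-1}'$.

These are at most $3k+4\le7k$ conditions. The number of unavailable peaks is at most $48k\sqrt s+14k/\ell+2k\le162k\sqrt s<s$, so the choice is possible.

Now choose $(\alpha,\alpha')\ne(0,0)$ satisfying the single linear equation
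$$\big\langle R(f+g),\,GR(\alpha f+\alpha'g)\big\rangle=0 . \tag{7}$$
Divide by a coefficient of largest absolute value, and exchange the names of the spikes if necessary. The combination then has the form $f_t+\alpha_tg_t$ with $|\alpha_t|\le1$. Define $a_t,\rho_t,M_t$ by (4).

Both $a_t$ and $\rho_t$ are orthogonal to $U$. In particular, $M_t$ produces the same first $T+t-1$ answers. Also $M_t=M'+wv_t^T$, where $w$ is a multiple of $R(f_t+\alpha_tg_t)$. By (6), (7) and the choice of the spikes, $\rho_t$ is orthogonal to the $x$-part of the next solution. Thus $(M_t,Y_t,\rho_t)$ is a position.

(iv) The vector $\kappa_t\sigma_t$ is supported in $I$, and its entries have absolute value at most $1/2$. Hence $\|u_t\|_\infty\le1$. Since $f_t\perp u_{t-1}$, the product $\langle\sigma_t,u_{t-1}\rangle$ equals the entry of $u_{t-1}$ at the peak of $f_t$, and so is at most $1/2$. Therefore
$$\|u_t\|^2\le\|u_{t-1}\|^2+\kappa_t+\kappa_t^2\ell\le\|u_{t-1}\|^2+6\sqrt s .$$
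The same argument applies to $u_t'$, and the induction is complete.

(v) By (5), the sums $\sum_{t\le h}\kappa_tf_t$ and $\sum_{t\le h}\kappa_t'g_t$ belong to $W$. Adding the vectors $a_t$ gives
$$a_1+\dots+a_{k+1}=\rho_0+R\sum_{t\le k}\kappa_t'g_t,$$
which proves (c).

Put $p_h=p_0+P\sum_{t\le h}\kappa_tf_t$. The orthogonality conditions and $P^TR=I$ give $\langle p_h,\rho_0\rangle=Q$ and $\langle p_h,Rg_t\rangle=0$. They also show that $\omega\langle p_h,Rf_t\rangle$ equals $Q$ for $t\le h$ and vanishes for $t>h$. With (4) this proves (d). ∎

THEOREM 1. *Let $k\ge1$ be an integer, $m\ge(200k)^2$ and $n\ge8k$. For every Newton-type method that uses fewer than $k$ steps there is a game $M\in\mathcal M$ on which its output has gap at least $k^{-3/2}/2600$.*

*Proof.* Start from the position $(0,\{0\},2\cdot\mathbf 1)$ after no steps. Let $s=(200k)^2$, and let $P=R$ consist of the first $s$ columns of the $m\times m$ identity matrix. Put $p_0=P\mathbf 1$ and $\Lambda=9\sqrt s=1800k$. Then $Q=2s$, and Lemma 2 applies. Write $M=M_k$, and let $(x,y)$ be the output of the method on $M$.

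The vector $p_k\in P(\mathbf 1+W)$ is nonnegative. By (d), it is nonzero and $M^Tp_k=0$. Hence $\max_i(My)_i\ge0$.

For $\xi=\Lambda\sum_tv_t/\|v_t\|^2$, properties (a) and (c) give
$$M\xi+a_{k+1}=a_1+\dots+a_{k+1}\ge\mathbf 1,\qquad\|\xi\|_1\le\sqrt{2n'}\,\|\xi\|\le\Lambda\sqrt{2k}.$$
The method has stopped before step $k$, so $x\in U$. By (2), $\min_j(M^Tx)_j\le-1/(\Lambda\sqrt{2k})\le-k^{-3/2}/2600$. ∎

**III. The bound for high accuracy.** After about $\sqrt m$ steps, the accumulated tails have used up the room left by the two positive vectors in the preceding proof. We now restore this room at the cost of a fixed power of $m$ in the accuracy. The rows will be divided into three sets. Two of them absorb the conditions imposed by all earlier steps, and the construction starts again on the third.

The sampling argument in part (ii) of the next proof follows Talagrand [16]; see also Cohen and Peng [4].

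LEMMA 3. *There is an absolute constant $c_0>0$ with the following property. Let $m\ge400$, and let $L,U\subset\mathbf R^m$ be subspaces of dimension at most $c_0m/\log m$. Suppose that $\Pi=\{q\in\rho+L:q\ge0\}$ is bounded and contains a strictly positive vector. Then there are $\hat q\in\Pi$, a nonnegative $\hat p\in L^\perp$ with $\langle\hat p,\rho\rangle\le m$, and disjoint index sets $F,F_1,F_2$ such that:*

(a) $|F|\ge m/4$, *and* $\hat p_j\hat q_j=1$ *for* $j\in F$;

(b) *if $Z_1$ is the set of vectors that vanish off $F_1$ and lie between $\hat p/2$ and $5\hat p$ on $F_1$, and $Z_2$ is defined likewise with $F_2$ and $\hat q$, then*
$$\big[\tfrac34\hat p,\tfrac54\hat p\big]\subset Z_1+L^\perp,\qquad\big[\tfrac34\hat q,\tfrac54\hat q\big]\subset Z_2+U^\perp .$$

*Proof.* Put $K=\dim L+\dim U$ and $\ell=1/(160^2\log2m)$. Choose $c_0$ so that $K/\ell\le m/40$.

(i) For positive weights $w$, let $q(w)$ maximize $\sum_iw_i\log q_i$ on $\Pi$, and put $p_i(w)=w_i/q_i(w)$. These vectors depend continuously on $w$. Optimality gives $p(w)\perp L$, and consequently
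$$\langle p(w),q\rangle=\sum_iw_i\qquad(q\in\rho+L). \tag{8}$$

Let $\beta_i$ and $\beta_i'$ be the rows of fixed basis matrices of $L$ and $U$. For $0<\delta<1$, apply Lemma 1 to the vectors $\gamma_i=(p_i(w)\beta_i,\,q_i(w)\beta_i')$. Send $w$ to the point of $[\delta,1]^m$ nearest to $(4d_i-2)_{i\le m}$. By Brouwer's theorem this map has a fixed point in $[\delta,1]^m$. There $w_i=\delta$ off $J$, and $w_i=1$ on $J_1=\{i:d_i\ge3/4\}$. We have $|J_1|\ge m-4K/\ell\ge0.9m$.

Let $\delta\to0$. The vectors $q(w)$ stay bounded. So do the vectors $p(w)$, by (8) with a strictly positive $q$. Along a subsequence, $J$ and $J_1$ are constant and $p(w),q(w),\tau_{ij}$ converge. The limits satisfy $\hat q\in\Pi$, $0\le\hat p\in L^\perp$ and $\langle\hat p,\rho\rangle\le m$. Moreover $\hat p_i\hat q_i=0$ off $J$, and $\hat p_i\hat q_i=1$ on $J_1$.

Let $S_1=\{(\hat p_iu_i)_i:u\in L\}$ and $S_2=\{(\hat q_iu_i)_i:u\in U\}$. The estimates of Lemma 1 become
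$$z_j=\sum_i\tau_{ij}z_i\quad(j\in J,\ z\in S_1\cup S_2),\qquad\sum_{j\in J}\tau_{ij}^2\le2\ell . \tag{9}$$

(ii) Put an index $i\notin J$ into $F_1$ if $\hat p_i>0$, and into $F_2$ otherwise. Distribute the indices of $J$ independently and uniformly among $F_1$, $F_2$ and a third set. Let $F$ be the intersection of the third set with $J_1$. By Chebyshev's inequality, $|F|<m/4$ has probability at most $100/m\le1/4$.

Let $\chi_i$ be the indicator of $i\in F_1$, let $\varphi(t)=\max(5t,t/2)$, and put
$$X=\sup\Big\{\sum_{j\in J}\big(\tfrac13-\chi_j\big)\varphi(z_j):\ z\in S_1,\ \|z\|_1\le1\Big\}\ge0 .$$
We use the contraction principle [10, §4.2]: if $\epsilon_j$ are independent random signs and the $\varphi_j$ are $1$-Lipschitz functions vanishing at zero, then
$$\mathbf E\sup_z\sum_j\epsilon_j\varphi_j(z_j)\le\mathbf E\sup_z\sum_j\epsilon_jz_j$$
for suprema over any bounded set. With an independent copy $\chi'$ of $\chi$, symmetrization, this principle and (9) give
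$$\mathbf EX\le\mathbf E\sup_z\sum_{j\in J}\epsilon_j(\chi_j'-\chi_j)\varphi(z_j)\le5\,\mathbf E\sup_z\sum_{j\in J}\epsilon_jz_j\le5\,\mathbf E\max_i\Big|\sum_{j\in J}\tau_{ij}\epsilon_j\Big| .$$
The usual bound for a maximum of subgaussian variables yields $\mathbf EX\le10\sqrt{\ell\log2m}=1/16$. Thus $X>1/4$ has probability at most $1/4$. The same holds for the analogous quantity formed with $F_2$ and $S_2$. Fix an outcome that avoids all three bad events. Then (a) holds.

(iii) Both $\varphi(t)$ and $\varphi(t)/3$ are at least $t+|t|/2$. Every $z\in S_1$ vanishes outside $J\cup F_1$. Hence $X\le1/4$ implies
$$\sum_{i\in F_1}\varphi(\hat p_iu_i)\ge\sum_i\hat p_i\big(u_i+\tfrac14|u_i|\big)\qquad(u\in L).$$
The left side is the support function of $Z_1$, and the right side is that of $[\frac34\hat p,\frac54\hat p]$. So the orthogonal projection of $Z_1$ onto $L$ contains that of the box. This is the first inclusion in (b). The second follows in the same way. ∎

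THEOREM 2. *Let $m\ge10^6$ and $k=\lfloor\sqrt m/400\rfloor$. Let $\nu$ be a positive integer with*
$$\nu k\le\min\{n/8,\ c_0m/\log m\}.$$
*For every Newton-type method that uses fewer than $\nu k$ steps there is a game $M\in\mathcal M$ on which its output has gap at least $m^{-8\nu}$.*

*Proof.* For a position $(M,Y,\rho)$ put $\Xi=\{\xi\in Y:M\xi+\rho\ge0\}$. We say that the position has *size at most $\Phi$* if:

- $\|\rho\|_\infty\le\Phi$;
- $\|\xi\|_1\le\Phi$ for all $\xi\in\Xi$;
- $q^\circ:=M\xi^\circ+\rho\ge\mathbf 1$ for some $\xi^\circ\in\Xi$.

The initial position $(0,\{0\},\mathbf 1)$ has size at most $1$. We pass $\nu$ times to a position $k$ steps later. Each passage will multiply $\Phi$ by $m^8$ and change the entries of the matrix by at most $1/m$. Note that $\nu\le m$.

(i) Apply Lemma 3 to $U$, $\rho$ and the range $L=MY$ of $M$. This is possible because $\Pi=M\Xi+\rho$. Write $\hat q=M\hat\xi+\rho$ with $\hat\xi\in\Xi$. Then $\|\hat q\|_\infty\le2\Phi$. By Lemma 3(b) there are
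$$p^*\in Z_1\cap L^\perp,\qquad q^*\in Z_2\cap(\hat q+U^\perp).$$

For $j\in F$, choose $z\in Z_1$ congruent to $\hat p-\frac14\hat p_je_j$ modulo $L^\perp$, and $z'\in Z_2$ congruent to $\hat q-\frac14\hat q_je_j$ modulo $U^\perp$. Put
$$P_j=\hat p_je_j+4(z-p^*)\in L^\perp,\qquad R_j=\hat q_je_j+4(z'-q^*)\in U^\perp .$$
Let $P,R$ be the matrices with these $s=|F|$ columns. Then $|P_j|\le18\hat p$ and $|R_j|\le18\hat q$. Since $F,F_1,F_2$ are disjoint, $P^TR=I$.

(ii) Define
$$p_0=m^2p^*+2P\mathbf 1,\qquad\xi_0=m^2\hat\xi+m^{-3}\xi^\circ,$$
$$\rho_0=(m^2+m^{-3})\rho+m^2(q^*-\hat q)+2R\mathbf 1 .$$
Then $p_0\perp L$ and $\rho_0\perp U$. Also
$$M\xi_0+\rho_0=m^2q^*+2R\mathbf 1+m^{-3}q^\circ, \tag{10}$$
$$\big|\rho_0-(m^2+m^{-3})\rho\big|\le5m^2\hat q,\qquad8\sqrt s\,|R|\mathbf 1\le m^2\hat q . \tag{11}$$

For $z\in W$ we have $|P(2\cdot\mathbf 1+z)|\le126m^{3/2}\hat p\le m^2\hat p/4$. Hence $p_0+Pz$ lies between $m^2\hat p/4$ and $6m^2\hat p$ on $F_1$, lies between $\hat p$ and $7\sqrt m\,\hat p$ on $F$, and vanishes elsewhere. It follows that
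$$0\le p\le m\,p'\qquad\text{for all }p,p'\in p_0+PW . \tag{12}$$
The same estimate for $R$ shows that $m^2q^*+R(2\cdot\mathbf 1+z)\ge0$. By (10),
$$M\xi_0+\rho_0+Rz\ge m^{-3}\mathbf 1\qquad(z\in W). \tag{13}$$

Equation (10) also gives $Q=\langle p_0,\rho_0\rangle=4s+m^{-3}\langle p_0,q^\circ\rangle$. Here $0\le\langle p_0,q^\circ\rangle\le6m^2\langle\hat p,\rho\rangle\le6m^3$, so $0<Q\le5s$.

Put $\Lambda=14m^3\Phi$. By (11), the second term in (3) is at most $1/m$. The first is at most $(\nu-1)/m$. Since $s\ge m/4$, all hypotheses of Lemma 2 hold for $(M,Y,\rho_0)$. We obtain a position $(M_k,Y_k,a_{k+1})$, and by (b) the entries of $M_k-M$ have absolute value at most $1/m$.

(iii) We estimate the size of the new position. Any $\xi\in Y_k$ can be written as $\xi=\eta+\Lambda\sum_t\lambda_tv_t/\|v_t\|^2$ with $\eta\in Y$. Then
$$q:=M_k\xi+a_{k+1}=M\eta+\sum_{t\le k}\lambda_ta_t+a_{k+1}.$$
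For $\eta=\xi_0$ and $\lambda_1=\dots=\lambda_k=1$, property (c) and (13) give $q\ge m^{-3}\mathbf 1$.

Now suppose only that $q\ge0$. By (d), $\langle p_{t-1},q\rangle=\lambda_tQ$ and $\langle p_k,q\rangle=Q$. So (12) gives $0\le\lambda_t\le m$. By (b) and (11),
$$0\le q\le M\eta+\mu\rho+6m^3\hat q=M(\eta+6m^3\hat\xi)+(\mu+6m^3)\rho,$$
where $\mu=\lambda_1(m^2+m^{-3})\in[0,2m^3]$. Thus $(\eta+6m^3\hat\xi)/(\mu+6m^3)$ belongs to $\Xi$. Consequently $\|\eta\|_1\le14m^3\Phi$, and
$$\|\xi\|_1\le14m^3\Phi+\Lambda m\sqrt{2k}\le m^5\Phi .$$
Finally, $\|a_{k+1}\|_\infty\le2m^2\Phi$ by (b) and (11). The position $(M_k,Y_k,m^3a_{k+1})$ therefore has size at most $m^8\Phi$.

(iv) After $\nu$ passages we have a position $(M,Y,\rho)$ of size at most $m^{8\nu}$. Let $(x,y)$ be the output of the method on $M$. Since $x\in U$, inequality (2) gives $\min_j(M^Tx)_j\le-m^{-8\nu}$.

If all entries of $My$ were negative, the projection of $-y$ onto $Y$ would be a nonzero recession direction of the bounded set $\Xi$. Hence $\max_i(My)_i\ge0$, and the gap is at least $m^{-8\nu}$. ∎

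*An example.* For comparison we recall the known bound for the logarithmic barrier, by the standard short-step argument (cf. Roos and Vial [15]). Consider the payoffs
$$x^TMy+r\sum_i\log x_i-r\sum_j\log y_j .$$
Write $z=(x,y)$ and $Sz=(-My,M^Tx)$, so that $S$ is skew-symmetric. Let $\mathcal T$ be the tangent space of $\Delta_m\times\Delta_n$. Products and quotients of vectors are taken entrywise.

We keep a pair of strategies $z>0$ for which some $w\in Sz+\mathcal T^\perp$ satisfies $\|zw/r-\mathbf 1\|\le1/2$. The uniform strategies qualify for $r=3$, with $w=Sz+r/z$.

The Newton step $z^+=z+zu$ is determined by
$$zu\in\mathcal T,\qquad w^+:=r(\mathbf 1-u)/z\in Sz^++\mathcal T^\perp .$$
This is a system of the form (1) for $z^+$, and it is nonsingular because $S$ is skew-symmetric. For the same reason $\langle zu,w^+-w\rangle=0$. This reads $\|u\|^2=-\langle u,zw/r-\mathbf 1\rangle$, so $\|u\|\le1/2$.

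Thus $z^+>0$, $w^+>0$ and $z^+w^+=r(\mathbf 1-u^2)$. The gap of $z^+$ is
$$\max_{z'\in\Delta_m\times\Delta_n}\langle w^+,z^+-z'\rangle\le(m+n)r .$$
We may now divide $r$ by $1+1/(5\sqrt{m+n})$, since the new deviation is at most $\frac15+\frac65\cdot\frac14=\frac12$. Hence $O(\sqrt{m+n}\,\log((m+n)/\varepsilon))$ steps suffice.

COROLLARY. *There are absolute constants $c,C>0$ such that, for $m\ge n\ge2$ and $0<\varepsilon\le1$,*
$$c\,\min\Big\{\varepsilon^{-2/3},\ \frac{\sqrt m\,\log(m/\varepsilon)}{\log m},\ n,\ \frac m{\log m}\Big\}\le N(m,n,\varepsilon)+1\le C\min\big\{\sqrt m\,\log(m/\varepsilon),\ n\big\}.$$
*For $\varepsilon\le m^{-3/4}$ the two bounds differ by a factor $O(\log m)$.*

*Proof.* The upper bound follows from the example and from the fact that $n$ steps suffice to read $M$.

Let $\theta$ be the minimum on the left, and let $C_1$ be a large absolute constant. Theorem 1 gives $N+1\ge c'\min\{\varepsilon^{-2/3},\sqrt m,n\}$ with an absolute $c'>0$. This settles the case $\theta\le C_1\sqrt m$.

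If $\theta>C_1\sqrt m$, then $m\ge10^6$ and $\varepsilon\le1/m$, so $\theta/\sqrt m\le2\log(1/\varepsilon)/\log m$. Put $\nu=\lfloor c_1\theta/\sqrt m\rfloor$, where $c_1=\min\{c_0,1/20\}$ and $C_1\ge1/c_1$. Then Theorem 2 applies and $m^{-8\nu}>\varepsilon$. Hence $N\ge\nu k$, which is at least a constant multiple of $\theta$.

For the last assertion write $\varepsilon=m^{-a}$ with $a\ge3/4$. Then
$$\varepsilon^{-2/3}/\sqrt m\ge1+(2a/3-1/2)\log m,$$
which is at least a constant multiple of $1+a=\log(m/\varepsilon)/\log m$. So the first term of the minimum can be dropped. ∎

REMARK. The algorithm of [8] uses $\varepsilon^{-2/3}$ products with vectors, up to polylogarithmic factors. With the Corollary it follows that, for all $m,n\ge2$ and $0<\varepsilon\le1$, the number $N(m,n,\varepsilon)+1$ equals
$$\min\big\{\varepsilon^{-2/3},\ \sqrt{\max(m,n)},\ \min(m,n)\big\}$$
up to a power of $\log(mn/\varepsilon)$.

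**IV. Computational aspects.** Let $g(x,y)$ be any twice differentiable barrier function on the relative interiors of the simplices, chosen without knowledge of $M$, for which the Newton systems are nonsingular. Each Newton step for $x^TMy+rg(x,y)$ has the form (1), with the derivatives of $g$ entering only $B$ and $b$. The lower bounds thus apply to Hartung's method with every such barrier and every sequence of parameters. This includes Carroll's inverse barrier [2], coupled barriers, and barriers that are changed during the computation.

Slack variables and multipliers can be eliminated from a nonsingular system, so primal-dual steps are covered too. Line searches and optimization over all earlier directions are free, because the products of these directions with $M$ are known. A predictor-corrector iteration counts once for each right-hand side.

The games constructed above have value zero, and the maximizer's optimal strategies are the solutions of $M^Tx=0$, $x\in\Delta_m$. The theorems are therefore also lower bounds for linear programming in this model. For $m=n^2$ and $\varepsilon=n^{-3/2}$ they require a number of steps of order $n$. The randomized method of Lee and Sidford [11] solves linear programs of this shape and accuracy with $\sqrt n$ linear systems, up to logarithms. No deterministic method with the access of Definition 1 can match it.

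Our count is one of linear systems in exact real arithmetic. It does not bound the arithmetic cost of algorithms that inspect the matrix in other ways, for instance by computing all leverage scores exactly from a factorization. We have not decided whether the remaining factor $\log m$ can be removed, or whether randomization can lower the exponent $1/2$ for square games.
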